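# A Net-Free Approximation Algorithm for Chamfer Distance Under Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

For sets $A,B\subset\mathbb{R}^d$ of $m$ and $n$ points, the Chamfer distance $\operatorname{CD}(A,B)$ adds up the distances from the points of $A$ to their nearest neighbors in $B$. Its minimum over all translates of $A$ is written $\operatorname{CDuT}(A,B)$. Halevi, Zhang and Zhang proved that, in fixed dimension and under any $\ell_p$ metric, $\operatorname{CDuT}$ has a randomized $(1+\varepsilon)$-approximation running in time $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$. Like earlier schemes for matching under translation, theirs first computes a constant-factor approximation and then uses it to build and search local nets. We give a short proof that needs neither stage. Our algorithm repeats one experiment: move a random point of $A$ onto a random point of $B$, then add uniform noise proportional to the resulting cost. The analysis uses only the triangle inequality and Markov's inequality, and gives running time $\mathcal{O}(mn^2\varepsilon^{-d})$.

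## 1 Introduction

Let $A$ and $B$ be nonempty sets of $m$ and $n$ points in $\mathbb{R}^d$, and let $\|\cdot\|$ be an $\ell_p$ norm with $1\le p\le\infty$. Charging each point of $A$ its distance to $B$ gives the Chamfer distance
$$\operatorname{CD}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|.$$

Comparing all pairs evaluates this sum in $\mathcal{O}(mn)$ time. When $A$ is a pattern whose position inside $B$ is unknown, the more useful quantity is the Chamfer distance under translation,
$$\operatorname{CDuT}(A,B)=\min_{t\in\mathbb{R}^d}\operatorname{CD}(A+t,B).$$

The objective is not convex in $t$, and the precision to which $t$ must be located depends on the unknown optimal value. Halevi, Zhang and Zhang [9, Theorem 3.5] showed that a $(1+\varepsilon)$-approximation can nevertheless be found with high probability in time $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$. In their proof, both $d$ and the failure probability are constants. We reprove this guarantee with a simpler algorithm, which reduces the analysis to the success probability of a single random trial.

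### 1.1 Our Results

For fixed $d$, every $\ell_p$ metric and every $\varepsilon\in(0,1]$, we prove the following.

(a) A $(1+\varepsilon)$-approximation of $\operatorname{CDuT}$, with a translation attaining it, can be computed with probability at least $1-\delta$ in worst-case time $\mathcal{O}(mn^2\varepsilon^{-d}\log\frac1\delta)$ (Theorem 3.2). This implies the guarantee of [9, Theorem 3.5]. The complete proof is in Section 3 and cites no outside result.

(b) As a supplement, a standard nearest neighbor structure reduces the failure probability to $\exp(-n^{1/(d+2)})$ within time $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$ (Appendix B). The guarantee therefore also holds when "high probability" means $1-1/\operatorname{poly}(n)$.

## 2 Related Work

Minimization over translations has been investigated for the Hausdorff distance [1] and for Earth Mover's Distance [5, 7]. The Chamfer version was posed by Halevi, Zhang and Zhang [9]. They also give an exact algorithm on the line, coarser approximations, a decision procedure and lower bounds, which we do not revisit. Their $(1+\varepsilon)$-approximation samples a subset of $A$, extracts a $(2+\varepsilon)$-approximation from the translations $b-a$ with $a$ in the sample, derives a search radius and a mesh size from that value, and searches a net around each of these translations. This plan goes back to Cabello, Giannopoulos, Knauer and Rote [7], who used it for Earth Mover's Distance in the plane. Agarwal et al. [2] extended it to partial matchings and derandomized it. All three approximation schemes have a preliminary constant-factor stage followed by a grid or net.

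We keep two observations from these works: the cost is Lipschitz in the translation, and many of the translations $b-a$ lie near an optimal one. The cost of a candidate also serves as a local length scale in [2, Section 3], where it sizes the nested grids of a matching diagram. Taking the best of many uniform samples is classical random search [6], and fitting to a minimal random sample is the idea behind RANSAC [8]. Our contribution is to combine these ideas into one trial that makes both stages unnecessary. The factor $1/\varepsilon$ saved in (a) is incidental, since setting $\gamma=1$ in [9, Appendix J] saves it too.

## 3 Algorithm and Analysis

### 3.1 Notation

We work with the average cost
$$F(t)=\frac1m\operatorname{CD}(A+t,B).$$
It is continuous and tends to infinity with $\|t\|$, so it has a minimizer $t^*$. Write $\mu=F(t^*)=\operatorname{CDuT}(A,B)/m$. For each $a\in A$, fix a point $b_a\in B$ nearest to $a+t^*$, so that
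$$\mu=\frac1m\sum_{a\in A}\|a+t^*-b_a\|.\tag{1}$$
The only special property of $\ell_p$ norms we need is $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. Arithmetic, distance computations and uniform random draws take constant time. Appendix A replaces the random real numbers by coin flips.

### 3.2 Preliminaries

**Lemma 3.1** (Cost near an optimal translation). *Every $t\in\mathbb{R}^d$ satisfies $\mu\le F(t)\le\mu+\|t-t^*\|$.*

*Proof.* The first inequality is the optimality of $t^*$. For the second, the triangle inequality and (1) give $F(t)\le\frac1m\sum_{a}\|a+t-b_a\|\le\mu+\|t-t^*\|$. $\square$

### 3.3 Algorithm 1: Perturbed-Candidate $(1+\varepsilon)$-Approximation for CDuT

Figure 1 gives the algorithm. Each candidate $c=b-a$ uses its own cost $F(c)$ to decide how far to jump. Candidates far from $t^*$ may jump by the wrong amount, but this is harmless because only the best outcome is kept.

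> **PerturbedCandidate-CDuT**$(A,B,\varepsilon,\delta)$
>
> Repeat $N=\left\lceil 2n\,(9d/\varepsilon)^d\ln(1/\delta)\right\rceil$ times:
>
> 1. Draw $a\in A$, $b\in B$ and $v\in[-3,3]^d$ uniformly and independently.
> 2. Set $c=b-a$ and $t=c+F(c)\,v$, and compute $F(t)$.
>
> Return the translation $\hat t$ with the smallest $F(t)$, and $\widehat{\mathrm{OPT}}=mF(\hat t)$.

*Figure 1: Algorithm 1.*

**Theorem 3.2** (Perturbed-Candidate $(1+\varepsilon)$-Approximation for CDuT). *Fix $d$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Under any $\ell_p$ metric, Algorithm 1 takes time $\mathcal{O}(mn^2\varepsilon^{-d}\log\frac1\delta)$, and with probability at least $1-\delta$ its output satisfies*
$$\operatorname{CDuT}(A,B)\le\widehat{\mathrm{OPT}}=\operatorname{CD}(A+\hat t,B)\le(1+\varepsilon)\operatorname{CDuT}(A,B).$$

*Proof.* Each trial evaluates $F$ twice, at cost $\mathcal{O}(mn)$, which gives the running time. The lower bound always holds. For the upper bound, consider one trial.

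By (1) and Markov's inequality, at least half of the points $a\in A$ have $\|a+t^*-b_a\|\le2\mu$. With probability at least $\frac1{2n}$ we draw such an $a$ together with $b=b_a$. Condition on any such draw. Then $\|c-t^*\|\le2\mu$, and Lemma 3.1 gives
$$\mu\le F(c)\le3\mu.$$
Since $\|t^*-c\|\le2F(c)$, we can write $t^*=c+F(c)\,w$ with $\|w\|\le2$, taking $w=0$ if $F(c)=0$. By Lemma 3.1 again,
$$F(t)\le\mu+F(c)\,\|v-w\|\le\bigl(1+3\|v-w\|\bigr)\mu.\tag{2}$$

Each interval $[w_i-\frac{\varepsilon}{3d},\,w_i+\frac{\varepsilon}{3d}]$ lies in $[-3,3]$, so it contains $v_i$ with probability $\frac{\varepsilon}{9d}$, independently over $i$. When all $d$ of these events occur, $\|v-w\|\le\varepsilon/3$, and (2) gives $F(t)\le(1+\varepsilon)\mu$.

A trial therefore succeeds with probability at least $q=\frac1{2n}\left(\frac{\varepsilon}{9d}\right)^d$. All $N$ trials fail with probability at most $e^{-qN}\le\delta$. $\square$

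For constant $\delta$, and even for $\delta=e^{-1/\varepsilon}$, the running time is $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$, the bound of [9, Theorem 3.5].

## 4 Discussion

The preliminary approximation in earlier schemes supplies a length scale that is valid for all candidates at once. The proof above needs a valid scale only at a candidate close to $t^*$, and there $F(c)$ already provides one. With no information shared among candidates, the algorithm can consist of independent, identical trials. This removes the $(2+\varepsilon)$-approximation and the analysis of a sampled subset. Random noise then removes the construction of nets and the bound on their size, leaving only the length of an interval to compute.

The running time remains exponential in $d$, as in [9]. The factor $d^d$ in $N$ comes only from sampling in a cube, and Appendix A shows how to avoid it.

## References

[1] P. K. Agarwal, S. Har-Peled, M. Sharir, and Y. Wang. Hausdorff distance under translation for points and balls. *ACM Transactions on Algorithms*, 6(4), 2010.

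[2] P. K. Agarwal, H. Kaplan, G. Kipper, W. Mulzer, G. Rote, M. Sharir, and A. Xiao. Approximate minimum-weight matching with outliers under translation. *ISAAC 2018*, LIPIcs 123, 26:1–26:13. arXiv:1810.10466.

[3] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, 45(6):891–923, 1998.

[4] F. Barthe, O. Guédon, S. Mendelson, and A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Annals of Probability*, 33(2):480–513, 2005.

[5] K. Bringmann, F. Staals, K. Węgrzycki, and G. van Wordragen. Fine-grained complexity of Earth Mover's Distance under translation. *Journal of Computational Geometry*, 16, 2025.

[6] S. H. Brooks. A discussion of random methods for seeking maxima. *Operations Research*, 6(2):244–251, 1958.

[7] S. Cabello, P. Giannopoulos, C. Knauer, and G. Rote. Matching point sets with respect to the Earth Mover's Distance. *Computational Geometry*, 39:118–133, 2008.

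[8] M. A. Fischler and R. C. Bolles. Random sample consensus. *Communications of the ACM*, 24(6):381–395, 1981.

[9] G. Halevi, D. Zhang, and J. Zhang. Approximate algorithms for Chamfer distance under translation. arXiv:2605.25280, 2026.

## A Algorithm 1: Other Choices of Noise

The proof of Theorem 3.2 uses the distribution of $v$ only to bound $\Pr[\|v-w\|\le\varepsilon/3]$ from below for a fixed $w$ with $\|w\|\le2$. Other distributions can therefore be substituted.

**Coin flips.** Let $j=\lceil\log_2(9d/\varepsilon)\rceil$. Use $j$ random bits to draw each $v_i$ uniformly from $\{-3+6k/2^j:0\le k<2^j\}$. These values are spaced at most $\frac{2\varepsilon}{3d}$ apart, so the interval around $w_i$ in the proof contains one of them. It thus contains $v_i$ with probability at least $2^{-j}\ge\frac{\varepsilon}{18d}$, and it suffices to replace $9d$ by $18d$ in $N$. Even at one time step per bit, a trial costs $\mathcal{O}(mn+\log\frac1\varepsilon)$. For constant $\delta$, the total remains $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$.

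**A ball in place of the cube.** Draw $v$ uniformly from $\{x:\|x\|\le3\}$. This ball contains the ball of radius $\varepsilon/3$ around $w$, and the ratio of their volumes is $(\varepsilon/9)^d$. Hence $\lceil2n(9/\varepsilon)^d\ln(1/\delta)\rceil$ trials suffice, for an arbitrary norm.

For $p<\infty$, such a $v$ can be generated using [4]. If $g_1,\dots,g_d$ have density proportional to $e^{-|x|^p}$, $Z$ is standard exponential, and all are independent, then $g/(\|g\|_p^p+Z)^{1/p}$ is uniform in the unit $\ell_p$ ball.

## B Algorithm 1: Smaller Failure Probability

This appendix is not needed for Theorem 3.2. It uses the following result of Arya et al. [3]. For fixed $d$ and any $\ell_p$ metric, $n\ge2$ points can be preprocessed deterministically in $\mathcal{O}(n\log n)$ time so that, for $\eta\in(0,1]$, a $(1+\eta)$-approximate nearest neighbor of any query point is found in $\mathcal{O}(\eta^{-d}\log n)$ time.

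**Corollary B.1** (Failure probability vanishing with $n$). *Fix $d$ and let $\varepsilon\in(0,1]$. In time $\mathcal{O}(mn^2\varepsilon^{-(d+1)})$ one can compute $(\hat t,\widehat{\mathrm{OPT}})$ such that, with probability at least $1-\exp(-n^{1/(d+2)})$,*
$$\operatorname{CDuT}(A,B)\le\operatorname{CD}(A+\hat t,B)\le\widehat{\mathrm{OPT}}\le(1+\varepsilon)\operatorname{CDuT}(A,B).$$

*Proof.* Let $L=n^{1/(d+2)}$ and $\delta=e^{-L}$. If $L\le1/\varepsilon$, apply Theorem 3.2.

Otherwise $n\ge2$. Put $\eta=\varepsilon/3$ and preprocess $B$ as above. Averaging the distances returned for the $m$ queries $a+t$ gives a value $G(t)$ with $F(t)\le G(t)\le(1+\eta)F(t)$, in time $\mathcal{O}(m\varepsilon^{-d}\log n)$. Run Algorithm 1 with $G$ in place of $F$ and with $N=\lceil2n(18d/\eta)^dL\rceil$. The first two inequalities of the claim then always hold.

As in Theorem 3.2, a trial has $\|c-t^*\|\le2\mu$ with probability at least $\frac1{2n}$. In that case $\mu\le G(c)\le6\mu$, so $t^*=c+G(c)\,w$ for some $\|w\|\le2$. With conditional probability at least $(\eta/18d)^d$ we have $\|v-w\|\le\eta/6$, and then Lemma 3.1 gives
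$$G(t)\le(1+\eta)\bigl(\mu+6\mu\|v-w\|\bigr)\le(1+\eta)^2\mu\le(1+\varepsilon)\mu.$$
So all trials fail with probability at most $e^{-L}$.

The total time is $\mathcal{O}(mn\,\varepsilon^{-2d}L\log n)$. Since $\varepsilon^{-d}<L^d$ and $\log n=\mathcal{O}(L)$, this is $\mathcal{O}(mn\,\varepsilon^{-d}L^{d+2})=\mathcal{O}(mn^2\varepsilon^{-d})$. $\square$
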